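# A short proof of the chi-squared approximation for the binary tree two-sample statistic

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the weighted $\ell^2$ statistic that Caron, Holmes and Rio built from a binary partition of two pooled samples of sizes $n_1$ and $n_2$, with $n=n_1+n_2$. When both samples come from the same continuous law, their main theorem bounds its minimal $L^2$-distance to a weighted sum of chi-squared variables by a multiple of $n^{3/2}\log n/(n_1n_2)$. Their proof rests on a Tusnády-type inequality for the hypergeometric law. We give a self-contained proof that invokes no normal approximation theorem. Its main steps are one integration by parts and one exact covariance. It yields the stronger bound $1000\log_2 n/\sqrt{\min(n_1,n_2)}$. A short additional argument replaces the logarithm by its square root, with another universal constant.

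**Key-words:** two-sample test, binary tree, quantile coupling, hypergeometric distribution

## 1 Introduction

Two real samples can be compared by halving the pooled sample repeatedly and recording how unevenly each cut divides the first sample. Caron, Holmes and Rio (2012) sum the weighted squared imbalances into a test statistic $T$. Their main result, Proposition 1 of their report, bounds the minimal $L^2$-distance under the null hypothesis between $T$ and a weighted sum $W$ of independent chi-squared variables. They generate the counts from Gaussian variables by the dyadic scheme of Komlós, Major and Tusnády (1975). Each cut is controlled by a pointwise inequality of Tusnády type, quoted from Castelle and Laurent-Bonvalot (1998, Lemma 2.5). This leads to a chi-squared sum with random weights, and a second approximation, based on negative association, replaces the weights by their means.

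We know of no other proof of this result, but there are other ways to couple a single count with a Gaussian variable. The closest to ours is that of Chatterjee (2012), who smooths the count by a uniform variable and bounds the coupling error in terms of a Stein kernel. His coupling comes from the Schauder–Tychonoff fixed point theorem. Krishnapur (2020) couples birth and death chains and passes to a limit along a sequence of hypergeometric laws. Ledoux, Nourdin and Peccati (2015, Proposition 3.4) bound Wasserstein distances in terms of Stein kernels using the Ornstein–Uhlenbeck semigroup, and Laha and Austern (2026) obtain explicit tail bounds for the quantile coupling by a related interpolation.

Our proof keeps the dyadic scheme and needs none of these coupling theorems. We take three ideas from Chatterjee (2012): the uniform smoothing, the moment inequality (7) below, and the use of a Gaussian variance that does not depend on the parent count. We prove (7) for the quantile coupling by a single integration by parts. Related calculations with quantile functions appear, for diffusions, in Alfonsi, Jourdain and Kohatsu-Higa (2014). Since the Gaussian variances are deterministic, $T$ is compared directly with $W$, and the second approximation disappears. The remaining dependence between cuts is given by the probability of one pattern in four draws from an urn.

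Section 2 defines the statistic and states the results, and Section 3 comments on the method. The whole proof of the main theorem is in Appendix A.1. Appendices A.2 and A.3 contain two complements that it does not use.

## 2 The $\ell^2$ distance and its sampling distribution

Take two independent i.i.d. samples, of sizes $n_1,n_2\ge1$, with continuous distribution functions $F_1,F_2$. Put $n=n_1+n_2$ and $L=\lfloor\log_2 n\rfloor$. Under $H_0:F_1=F_2$, the pooled ranks of the first sample form a uniformly distributed $n_1$-subset of $\{1,\dots,n\}$. We use nothing else about $H_0$, so Propositions 1 and 2 also hold for a discontinuous common law if ties are broken at random. The absence of ties is implicit in Caron et al. (2012, Eq. (10)).

The nodes of the tree are binary words $j$, and the level $l(j)$ is the length of $j$. The root block is $\{1,\dots,n\}$. Each block $B_j$ is cut into a lower part $B_{j0}$ and an upper part $B_{j1}$ whose sizes differ by at most one. Any rounding rule fixed in advance is allowed. Let $N_j$ be the size of $B_j$, let $S_j$ be the number of its ranks that belong to the first sample, and put $p_j=N_{j0}/N_j$. By induction, $N_j$ is $n2^{-l(j)}$ rounded up or down. Hence, for $l(j)<L$,

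$$N_j\ge2,\qquad N_j\ge n2^{-l(j)-1},\qquad \tfrac29\le p_j(1-p_j)\le\tfrac14. \tag{1}$$

**Definition 1** (Caron et al., 2012). *Put*

$$\kappa=\frac{n_1n_2}{n(n-1)},\qquad s_j^2=\kappa\,p_j(1-p_j)N_j,\qquad z_j=(S_{j0}-p_jS_j)^2 .$$

*The binary tree statistic is*

$$T=\sum_{l(j)<L}2^{-l(j)}\,\frac{z_j}{s_j^2}.$$

In the original notation, $N_j=n_j^{(12)}$, $S_j=n_j^{(1)}$ and $2^{-l(j)}/s_j^2=\lambda_j$. The approximating variable is

$$W=\sum_{l(j)<L}2^{-l(j)}\xi_j^2,$$

where the $\xi_j$ are independent standard normal variables. As in Eq. (13) of the original report, the sum runs over the same nodes as $T$; over the infinite tree it would diverge. The minimal $L^2$-distance $d_2(T,W)$ is the infimum of $\|T-W\|_2$ over all couplings of the two laws.

**Proposition 1.** *Under $H_0$, for all $n_1,n_2\ge1$,*

$$d_2(T,W)\le\frac{1000\,\log_2 n}{\sqrt{\min(n_1,n_2)}}\le 1000\,\frac{n^{3/2}\log_2 n}{n_1n_2}. \tag{2}$$

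This is proved in Appendix A.1. The last bound in (2) is the theorem of Caron, Holmes and Rio, with an explicit constant. If $n_1/n$ stays away from $0$ and $1$, it is $O(n^{-1/2}\log n)$. By Markov's inequality the Prokhorov distance is at most $d_2^{2/3}$, so their rate $O(n^{-1/3}(\log n)^{2/3})$ follows in that case too.

The same coupling satisfies a sharper estimate, proved in Appendix A.2.

**Proposition 2.** *There is a universal constant $C$ such that, under $H_0$, for all $n_1,n_2\ge1$,*

$$d_2(T,W)\le C\sqrt{\frac{\log_2 n}{\min(n_1,n_2)}}.$$

For completeness, Appendix A.3 proves the other proposition of Caron et al. (2012), which concerns the alternative.

**Proposition 3.** *Let $F_1\ne F_2$ be fixed and continuous, and let $n_1/n\to\alpha\in(0,1)$. Then there is a constant $c=c(F_1,F_2,\alpha)>0$ such that $\liminf_{n\to\infty}n^{-1}T\ge c\,\alpha/(1-\alpha)$ almost surely.*

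## 3 Discussion

A Tusnády-type inequality controls the coupling error pointwise, far into the tails. An $L^2$ bound for a sum of squares needs only the fourth moment of that error, and this can be obtained from the ratio of consecutive hypergeometric probabilities. The resulting bound also covers more unbalanced samples. The original bound tends to zero when $\min(n_1,n_2)$ grows faster than $\sqrt n\log n$, whereas Proposition 2 requires only that it grow faster than $\log n$. We have not optimised the constants, and we do not claim that the rate is optimal.

## A Proofs

### A.1 Approximation of $T$ under $H_0$

Let $\mathcal H(N,m,S)$ be the law of the number of red balls in $m$ draws without replacement from $N$ balls, $S$ of which are red. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Lemma 1.** *Let $\xi$ be standard normal and let $H=Q(\Phi(\xi))$, where $Q$ is the quantile function of $\mathcal H(N,m,S)$. Put $\mu=Sm/N$, $X=H-\mu$ and $b(i)=(S-i)(m-i)/N$. Then*

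$$\mathbb EX^4\le3\mu^2+\mu, \tag{3}$$

*and, for every $s>0$,*

$$\|X^2-s^2\xi^2\|_2\le9\,\Big\|\,|b(H)-s^2|+|X|+\tfrac12\,\Big\|_4. \tag{4}$$

*Proof.* The probabilities $\pi_i=\binom Si\binom{N-S}{m-i}/\binom Nm$ satisfy $Nb(i-1)\pi_{i-1}=i(N-S-m+i)\pi_i$ for all integers $i$. This rearranges to

$$(i-\mu)\pi_i=b(i-1)\pi_{i-1}-b(i)\pi_i. \tag{5}$$

Summation by parts and $0\le b(H)\le\mu$ give $\mathbb EX^2=\mathbb Eb(H)\le\mu$. Since $3x^2+3x+1>0$ and $\mathbb EX=0$, they also give

$$\mathbb EX^4=\mathbb E\big[b(H)(3X^2+3X+1)\big]\le\mu(3\mu+1),$$

which is (3).

For (4), regard all variables as functions of the uniform variable $u=\Phi(\xi)\in(0,1)$. Thus $G=s\xi=s\Phi^{-1}(u)$, and $H$ equals $i$ on an interval $I_i$ of length $\pi_i$. Let $Z$ increase linearly from $i-\mu-\frac12$ to $i-\mu+\frac12$ on $I_i$. Then $Z$ has mean zero, and it is continuous because the values of $H$ are consecutive integers. Set

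$$A(u)=\int_u^1Z,\qquad B(u)=\int_u^1G=s\,\varphi(\Phi^{-1}(u)),\qquad \tau=AZ',\qquad D=Z-G.$$

Both $A$ and $B$ are concave and vanish at $0$ and $1$, so they are nonnegative. The variable $\tau$ is the Stein kernel of $Z$. By (5), $A=b(i)\pi_i$ at the right end of $I_i$, and $Z'=1/\pi_i$ inside $I_i$. Therefore

$$|\tau-b(H)|\le|X|+\tfrac12. \tag{6}$$

Since $BG'=s^2$, the nonnegative numbers $AG'$ and $BZ'$ have product $\tau s^2$. The arithmetic-geometric mean inequality gives

$$(A-B)D'=\tau+s^2-(AG'+BZ')\le(\sqrt\tau-s)^2 .$$

Now integrate by parts, using $(A-B)'=-D$:

$$\int_0^1D^4=3\int_0^1D^2(A-B)D'\le3\int_0^1D^2(\sqrt\tau-s)^2 .$$

The boundary terms vanish, because $|A-B|\le\|D\|_2\sqrt{\min(u,1-u)}$ while $D$ grows at most logarithmically at the endpoints. By the Cauchy–Schwarz inequality,

$$\|D\|_4\le\sqrt3\,\|\sqrt\tau-s\|_4. \tag{7}$$

Both $(\sqrt\tau-s)^2$ and $s|\sqrt\tau-s|$ are at most $|\tau-s^2|$, and $\|G\|_4=3^{1/4}s$. Hence

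$$\|Z^2-G^2\|_2\le\|D\|_4^2+2\|G\|_4\|D\|_4\le(3+2\cdot3^{3/4})\|\tau-s^2\|_4\le8\|\tau-s^2\|_4 .$$

Together with (6) and $|X^2-Z^2|\le|X|+\frac14$, this proves (4). $\square$

*Proof of Proposition 1.* Exchanging the samples leaves $T$ unchanged, so assume $a=n_1/n\le\frac12$. Then $a/2\le\kappa\le a$.

**The coupling.** Given the counts up to level $k$, the first sample occupies independent uniform subsets of the blocks of that level. The counts $S_{j0}$ with $l(j)=k$ are thus conditionally independent, with laws $\mathcal H(N_j,N_{j0},S_j)$. We may therefore generate all the counts from the root count $n_1$ by

$$S_{j0}=Q_j(\Phi(\xi_j)),\qquad S_{j1}=S_j-S_{j0},$$

where $Q_j$ is the quantile function of $\mathcal H(N_j,N_{j0},S_j)$. The counts of level $k$ are measurable with respect to $\mathcal F_k=\sigma(\xi_i:l(i)<k)$, and

$$T-W=\sum_{l(j)<L}2^{-l(j)}\Delta_j,\qquad\text{where }\Delta_j=z_j/s_j^2-\xi_j^2 .$$

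**One node.** Fix $j$ at level $k<L$ and put $\nu=aN_j$. By (1), $\nu/9\le s_j^2\le\nu/4$. Put

$$e_0=S_{j0}-aN_{j0},\qquad e_1=S_{j1}-aN_{j1},\qquad R=|e_0|+|e_1|.$$

Unconditionally, $S_{j0}$ and $S_{j1}$ are hypergeometric with means $aN_{j0},aN_{j1}\le\nu$. So (3) gives $\|R\|_4\le2(3\nu^2+\nu)^{1/4}$.

Conditionally on $\mathcal F_k$, Lemma 1 applies to $H=S_{j0}$, with

$$X=(1-p_j)e_0-p_je_1,$$

$$b(H)=\frac{S_{j1}(N_{j0}-S_{j0})}{N_j}=\Big(1-\frac1n\Big)s_j^2-a(1-p_j)\,e_0+\frac{N_{j0}-S_{j0}}{N_j}\,e_1 .$$

Thus $z_j=X^2\le R^2$ and $|b(H)-s_j^2|\le R+\frac12$. If $\nu\ge1$, then (4) with $s=s_j$, followed by Jensen's inequality, gives

$$\|z_j-s_j^2\xi_j^2\|_2\le9\,\|2R+1\|_4\le63\sqrt\nu .$$

If $\nu<1$, the left side is at most $\|R\|_4^2+\sqrt3\,s_j^2\le9\sqrt\nu$ by the triangle inequality. Since $s_j^2\ge\nu/9$ and $\nu\ge n_12^{-k-1}$, in both cases

$$\mathbb E\Delta_j^2\le567^2/\nu\le7\cdot10^5\,2^k/n_1. \tag{8}$$

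**Two nodes.** By the formula for the hypergeometric variance,

$$\mathbb E(\Delta_j\mid\mathcal F_k)=v_j-1,\qquad\text{where }v_j=\frac{S_j(N_j-S_j)}{\kappa N_j(N_j-1)}. \tag{9}$$

Given $S_j$, the number $\kappa v_j$ is the probability that two draws without replacement from $B_j$ come from the first and the second sample, in that order. Without conditioning this probability is $\kappa$, so $\mathbb Ev_j=1$.

Let $i\ne j$ be another node of level $k$, which forces $n\ge4$. The variables $\Delta_i$ and $\Delta_j$ are independent given $\mathcal F_k$. Drawing twice from each of the disjoint blocks $B_i$ and $B_j$, we find

$$\mathbb E\Delta_i\Delta_j=\mathbb Ev_iv_j-1=\frac{n_1(n_1-1)n_2(n_2-1)}{\kappa^2\,n(n-1)(n-2)(n-3)}-1\le\frac{n(n-1)}{(n-2)(n-3)}-1\le\frac{20}n. \tag{10}$$

**Summation.** By (8) and (10), every level $k<L$ satisfies

$$\mathbb E\Big(2^{-k}\sum_{l(j)=k}\Delta_j\Big)^2\le\frac{7\cdot10^5}{n_1}+\frac{20}n\le\frac{10^6}{n_1}.$$

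The triangle inequality over the $L$ levels gives $\|T-W\|_2\le1000L/\sqrt{n_1}$. The second inequality in (2) holds because $\sqrt{n_1}\,n_2\le n^{3/2}$. $\square$

### A.2 A sharper bound under $H_0$

Here we prove Proposition 2, keeping the coupling and notation of Appendix A.1. By Proposition 1 we may assume $n\ge4$. Put $\bar v_k=2^{-k}\sum_{l(j)=k}v_j$, so that

$$T-W=\sum_{l(j)<L}2^{-l(j)}(\Delta_j-v_j+1)+\sum_{k<L}(\bar v_k-1). \tag{11}$$

By (9), the terms of the first sum are conditionally centred. They are orthogonal: within a level by conditional independence, and across levels by conditioning on $\mathcal F_k$ for the deeper level $k$. Conditional centring does not increase the $L^2$-norm. So by (8) the first sum has squared norm at most $7\cdot10^5L/n_1$.

The second sum depends only on the counts, so we may work with the original ranks. We count overlapping pairs, as in the variance formula of Hoeffding (1948). For an unordered pair $e$ of distinct ranks, let $\eta_e=1/(2\kappa)$ if they belong to different samples, and $\eta_e=0$ otherwise. Then $\mathbb E\eta_e=1$. By exchangeability, $c_r=\mathbb E\eta_e\eta_f$ depends only on $r=|e\cap f|$, and $0\le c_r\le1/(2\kappa)\le n/n_1$.

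Choose a pair by taking a uniform block of level $k$ and then a uniform pair inside it. The average of $\eta_e$ over this choice is $\bar v_k$. Hence $\mathbb E\bar v_k^2=\sum_{r=0}^2c_rP_k(r)$, where $P_k(r)$ is the probability that two independent choices share exactly $r$ ranks. Since $N_j\ge2$ and $|N_j-n2^{-k}|<1$, we have, with universal implied constants,

$$P_k(2)=4^{-k}\sum_{l(j)=k}\frac2{N_j(N_j-1)}=O\Big(\frac{2^k}{n^2}\Big),\qquad P_k(1)=4^{-k}\sum_{l(j)=k}\frac{4(N_j-2)}{N_j(N_j-1)}=\frac4n+O\Big(\frac{2^k}{n^2}\Big).$$

So $P_k(r)-P_0(r)=O(2^k/n^2)$ for $r=0,1,2$. As $\mathbb E\bar v_k=1$ and $\bar v_0=1$,

$$\|\bar v_k-1\|_2^2=\sum_{r=0}^2c_r\big(P_k(r)-P_0(r)\big)=O\Big(\frac{2^k}{n\,n_1}\Big).$$

Summing the square roots over $k<L$ shows that the second sum in (11) has norm $O(n_1^{-1/2})$. $\square$

### A.3 Growth of $T$ under $H_1$

For Proposition 3 we follow Caron et al. (2012), with a continuity argument in place of their Haar expansion, so that no density is needed.

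Let $F=\alpha F_1+(1-\alpha)F_2$. Since $\alpha|F_1(x)-F_1(y)|\le|F(x)-F(y)|$, we can write $F_1=g\circ F$ with $g$ Lipschitz on $[0,1]$, $g(0)=0$ and $g(1)=1$. There is a dyadic interval $[u,w]$ for which

$$\delta=2g\Big(\frac{u+w}2\Big)-g(u)-g(w)\ne0 .$$

Otherwise $g$ would be the identity on the dyadic rationals, hence everywhere, and this would give $F_1=F_2$.

By the Glivenko–Cantelli theorem, almost surely, the number of first-sample observations among the $r$ smallest is $n\alpha g(r/n)+o(n)$, uniformly in $r$. Let $j$ be the node corresponding to $[u,w]$. Then

$$n^{-1}(S_{j0}-p_jS_j)\to\frac{\alpha\delta}2\quad\text{almost surely},\qquad \frac{n2^{-l(j)}}{s_j^2}\to\frac4{\alpha(1-\alpha)}.$$

All terms of $T$ are nonnegative. Keeping only this one gives $\liminf n^{-1}T\ge\delta^2\alpha/(1-\alpha)$ almost surely. $\square$
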